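# EIGENVALUES OF KERNEL ESTIMATES OF A MARKOV TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Kernel estimation of the transition density of a stationary Markov process goes back to Roussas [11]. He divided an estimate $q_n$ of the joint density of two consecutive observations by an estimate $p_n$ of the initial density. With a bandwidth $h\to0$, he proved that $p_n$ is consistent if $nh\to\infty$, and that $q_n$ and $t_n=q_n/p_n$ are consistent if $nh^2\to\infty$. His proofs rest on the geometric rate at which a Doeblin process forgets its past. Now $t_n$ defines a Markov process too, with a rate of its own, given by its second eigenvalue. We ask for which bandwidths this process forgets at the right rate and, more generally, has the right eigenvalues.

The statistical results known to us obtain eigenvalues from convergence in norm. See [6] for kernel estimates of singular values, [10] for projection estimates, and [9] for entropic smoothing. In [5], asymptotic normality is derived from a norm error $o(n^{-1/4})$, which corresponds to $nh^2\to\infty$. Norm bounds for sparse transition counts of block chains, after trimming, are given in [12]. In random matrix theory it is known that non-symmetric matrices can have accurate eigenvalues in spite of large errors in norm ([2], [4]). Closest to our setting is [3], on a sparse doubly stochastic matrix multiplied by a uniform random permutation. These three papers give quantitative results, but their models do not cover an estimate built from one Markov trajectory.

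We show that the eigenvalues are governed by the first of Roussas's two conditions. Throughout, the observations lie in $R^d$, a two-sided Doeblin condition is assumed, and the sample is closed into a circle. Section 2 gives the details. In section 3 we prove that all nonzero eigenvalues are estimated consistently if $h\to0$ and $nh^d\to\infty$. No smoothness or tail condition is needed, and the result covers cases in which the operator norm is wrong for all these bandwidths. For a bounded initial density and a compactly supported kernel, $nh^d\to\infty$ is also necessary, even for the second eigenvalue alone.

In section 4 we treat processes on an interval, with initial density bounded below. For the usual compactly supported kernels, the estimate of a simple eigenvalue with a Lipschitz eigenfunction is asymptotically normal at rate $n^{-1/2}$ whenever $nh/\log n\to\infty$ and $nh^2\to0$. In this range $q_n$ itself is asymptotically singular to the true joint density. The combinatorial lemmas are proved in an appendix.

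## 2. The estimated transition operator and its matrix form

Let $\{X_j\}$ be a stationary Markov process in $R^d$, with initial density $p$, joint density $q$ and transition density $t=q/p$. The following strengthening of hypothesis $(D_0)$ of [11] is assumed throughout.

HYPOTHESIS $(D_1)$. We have $q(x,y)=w(x,y)p(x)p(y)$, where $\gamma^{-1}\le w\le\gamma$ for some constant $\gamma$.

This holds if the state space is a compact cube and $q$ is continuous and positive. It also holds if $X_{j+1}=m(X_j)+e_{j+1}$, with $m$ bounded and independent logistic or Student errors of a fixed law.

The operator $Tf(x)=\int t(y|x)f(y)dy$ on complex $L^2(p)$ is Hilbert–Schmidt. On functions of mean zero its norm is at most $1-\gamma^{-1}$. Its spectral radius $\rho$ on these functions is the geometric rate of the process.

Let $K$ be a bounded probability density, and let $k_i(x)=h^{-d}K((x-X_i)/h)$. Put

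$$p_n(x)=\frac1n\sum_{i=1}^nk_i(x),\qquad q_n(x,y)=\frac1n\sum_{i=1}^nk_i(x)k_{i+1}(y),\qquad t_n=q_n/p_n, \tag{2.1}$$

where $k_{n+1}$ means $k_1$. These are the estimates of [11] with a product kernel and a common bandwidth, except for the last term of $q_n$. Our convention makes $p_n$ exactly stationary for $t_n$. Define $T_n$ on $L^2(p_n)$, and $\rho_n$, as above. Eigenvalues are always counted with algebraic multiplicity.

Write $Bu=\sum u_ik_i/\sum k_i$, $B^*f=(\int k_if)_i$ and $(\Pi u)_i=u_{i+1}$, with indices modulo $n$. Then $T_n=B\Pi B^*$. Hence $T_n$ has the same nonzero eigenvalues as $G\Pi$, where

$$G_{ij}=\int \frac{k_ik_j}{\sum_lk_l}. \tag{2.2}$$

More generally, call $G=G(X_1,\dots,X_n)$ a *smoother* if it is a symmetric stochastic matrix whose rows and columns are permuted when the observations are permuted. We use two conditions, similar in spirit to those of Stone [13] for regression.

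(S1) $n^{-1}\sum_{i,j}G_{ij}^2\to0$ in probability.

(S2) $n^{-1}\sum_{i,j}G_{ij}1_A(X_i)1_{A^c}(X_j)\to0$ in probability, for every Borel set $A$.

LEMMA 2.1. *If $h\to0$ and $nh^d\to\infty$, the smoother (2.2) satisfies (S1) and (S2).*

PROOF. Let $p_n^A=n^{-1}\sum k_i1_A(X_i)$. Correlations decay geometrically, so its variance at $x$ is at most $C(nh^d)^{-1}Ep_n(x)$. Its mean tends to $p1_A$ in $L^1$. Treating a large ball and its complement separately, we get $E\int|p_n^A-p1_A|\to0$. The expression in (S2) equals
$$\int p_n^Ap_n^{A^c}/p_n\le\int\min(p_n^A,p_n^{A^c}),$$
and so tends to zero. Since the eigenvalues of $G=B^*B$ lie in $[0,1]$, the expression in (S1) is at most
$$n^{-1}\operatorname{tr}G\le\int\min\{p_n,\ (nh^d)^{-1}\sup K\},$$
which also tends to zero. ∎

It is convenient to relabel the observations by an independent uniform permutation. Call the relabelled sample $\xi$. Then $G$ is a function of $\xi$, and $(\Pi u)_i=u_{\pi(i)}$, where the random cycle $\pi$ sends each observation to its successor.

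For vectors we put $\langle u,v\rangle=n^{-1}\sum u_iv_i$, without conjugation. The norms $\|\cdot\|_r$ of vectors and matrices refer to the uniform probability on the indices, and $|A|=\#A/n$ for a set of indices. A function on $R^d$ is identified with its vector of sample values. Inequalities between vectors or matrices are entrywise.

Take a finite partition of $R^d$ into cells of positive probability, and let $\bar w$ be the average of $w$ over products of cells. We call the partition *fine* when $\bar w$ is close to $w$ in $L^2(p\otimes p)$. Let $J$ be the matrix which averages over the observations in each cell, and put $W=J\Pi J$.

In the basis of normalized indicators, $W$ has entries $n_{ab}/(n_an_b)^{1/2}$, where $n_a$ and $n_{ab}$ count visits and transitions. The corresponding frequencies deviate from their limits by a fixed amount only with exponentially small probability [8]. Hence, given $\varepsilon>0$ and a sufficiently fine partition, the following holds outside an event of exponentially small probability.

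(2.3) We have $0\le W_{ij}\le2\gamma/n$. On the range of $J$, the matrix $W$ is unitarily equivalent to an operator on the step functions which, extended by zero, is within $\varepsilon$ of $T$ in norm.

Also, for a fixed partition and every bounded function $u$, (S2) gives

$$\|(G-I)J\|_2\to0,\qquad\|Gu-u\|_2\to0\qquad\text{in probability.} \tag{2.4}$$

## 3. Consistent estimation of the eigenvalues

Consider open sets $O$ in the complex plane such that $0\notin\bar O$ and $\partial O$ contains no eigenvalue of $T$. We say that the eigenvalues of an estimate are *consistent* if, for every such $O$, the estimate has as many eigenvalues in $O$ as $T$ has, with probability tending to one. Thus no eigenvalue is missed and none is spurious.

THEOREM 3.1. *Consistency. Under $(D_1)$, (S1) and (S2), the eigenvalues of $G\Pi$ are consistent. In particular, if $h\to0$ and $nh^d\to\infty$, the eigenvalues of $T_n$ are consistent, and $\rho_n\to\rho$ in probability.*

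PROOF. Fix $O$, and let $\Gamma$ be the part of $\partial O$ in the closed unit disc. Choose $\theta\in(0,1)$ and $M$ so that $|z|\ge\theta$ and $\|(z-T)^{-1}\|\le M$ on $\Gamma$. Take a fine partition. By (2.3), (2.4) and the Neumann series, with probability tending to one $GW$ has as many eigenvalues in $O$ as $T$ has, and $\|(z-GW)^{-1}\|_2\le2M$ on $\Gamma$.

Put $\Pi_s=s\Pi+(1-s)W$ for $0\le s\le1$. The eigenvalues of $G\Pi_s$ move continuously in the unit disc, so it suffices to show that none of them meets $\Gamma$.

Suppose that $G\Pi_sf=zf$ with $z\in\Gamma$. Then $\theta|f|\le G\Pi|f|+2\gamma\|f\|_1$. By Lemma 4 of the appendix, with probability tending to one all such vectors satisfy $\|f\|_3\le C\|f\|_2$, where $C$ depends only on $\theta$ and $\gamma$. Furthermore,
$$(z-GW)f=sG(\Pi-W)f=sz^{-1}G(\Pi-W)G\,\Pi_sf.$$
Lemma 5 of the appendix now gives $\|f\|_2\le2M\theta^{-1}\varepsilon C\|f\|_2$, where $\varepsilon$ is as small as we please if the partition is fine enough. Hence $f=0$.

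The assertion about $T_n$ follows from Lemma 2.1. ∎

*Remark.* The theorem cannot be obtained by showing that the norm of $T_n$ behaves correctly. Let the $X_j$ be independent Cauchy variables, let $K$ vanish outside $[-1,1]$, and let $h\to0$, $nh\to\infty$. Put $x_n=n^{1/2}h^{1/4}$. Since $n/x_n^2\to\infty$, with probability tending to one some pair $X_{2j-1},X_{2j}$ lies beyond $x_n$. The probability that a member of the first such pair has another observation within $2h$ is $O(nh/x_n^2)=O(h^{1/2})$. When neither has, $T_n$ maps the indicator of one window to the indicator of the other. Its norm on functions of mean zero is then 1, while that of $T$ is 0.

THEOREM 3.2. *Necessity. Assume $(D_1)$, let $p$ be bounded, and let $K$ have compact support. Along any sequence of sample sizes on which $nh^d$ is bounded,*
$$\liminf P(\rho_n>\theta)>0\qquad\text{for every }\theta<1.$$

PROOF. We may suppose that $\theta>0$ and that $K$ vanishes outside the unit ball. Conditional densities of $X_{j\pm1}$ given $X_j$ are bounded. If $n^2h^d\le10$, the observations are therefore more than $2h$ apart with probability at least $(1-Cnh^d)^n\ge c>0$. In that event $G=I$ and $\rho_n=1$. So we assume $n^2h^d>10$.

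The function
$$a(u)=\int\frac{K(x)K(x-u)}{K(x)+K(x-u)}dx$$
is continuous, equals $1/2$ at the origin, and vanishes for $|u|\ge2$. Choose nonempty open subsets $U_1,U_2,U_3$ of $\{|u|<2\}$ which $a$ maps into disjoint compact intervals $I_1,I_2,I_3\subset(0,1/2]$.

We first claim that there is an $\ell_0\ge1$ with the following property.

(3.1) If $m$ is meromorphic in $|z|<1/\theta$, and $m(z)=-z^\ell+O(z^{\ell+1})$ at the origin with $\ell\ge\ell_0$, then $m$ cannot omit three values $-1/a_s$ with $a_s\in I_s$, $s=1,2,3$.

Otherwise, take a sequence of counterexamples with $\ell\to\infty$. By Montel's theorem, meromorphic functions which omit three fixed values form a normal family. After Möbius normalization of the omitted values, this applies to our sequence. Every limit vanishes to infinite order at the origin, hence identically. So $m\to0$ uniformly on $|z|\le1$. This contradicts Cauchy's estimate for the coefficient of $z^\ell$.

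Let $N=\lceil1/(nh^d)\rceil$, $i\le n/2$, $\ell_0\le\ell<\ell_0+N$ and $j=i+\ell$. Let $A_{i\ell}$ be the event that, when $X_j$ is disregarded, each of $X_i,\dots,X_{i+2\ell}$ is more than $4h$ from all other observations.

If $A_{i\ell}$ occurs and $X_j=X_i+hu$ with $|u|<2$, then
$$G=G_0-a(u)vv^\top,\qquad v=e_i-e_j.$$
Here $G_0$ does not depend on $u$, and is the identity on the indices $i,\dots,i+2\ell$. Taking determinants on the invariant space of vectors with sum zero, we get
$$\det(I-zG\Pi)=\det(I-zG_0\Pi)\,\{1+a(u)m(z)\},$$
where $m$ is the rational function
$$m(z)=\sum_{k\ge1}z^kv^\top(G_0\Pi)^kv=-z^\ell+O(z^{\ell+1}).$$
If $\rho_n\le\theta$, then $m$ omits $-1/a(u)$ in $|z|<1/\theta$. By (3.1), there is therefore an $s$ such that $\rho_n>\theta$ for all $u\in U_s$.

Generate the observations forwards from $X_i$, and then backwards. For $A_{i\ell}$ to occur, each has to avoid at most $2\ell+1$ balls. Since $n\ell h^d$ is bounded,
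$$P(A_{i\ell}|X_i)\ge(1-C\ell h^d)^n\ge c.$$
Given all other observations, $X_j$ has density at least $\gamma^{-3}p$. Moreover, by Lebesgue's differentiation theorem,
$$h^{-d}\int p(x)\min_s\Big(\int_{x+hU_s}p\Big)dx\to\min_s\operatorname{vol}(U_s)\int p^2>0.$$
It follows that $P(|X_j-X_i|<2h,\ \rho_n>\theta)\ge c'h^d$.

Let $Z$ count the pairs $(i,\ell)$ with $|X_{i+\ell}-X_i|<2h$. The number $nNh^d$ lies between 1 and a constant, so $E[Z1\{\rho_n>\theta\}]\ge c''>0$. Two distinct pairs are both counted with probability $O(h^{2d})$, so $EZ^2$ is bounded. The Schwarz inequality completes the proof. ∎

COROLLARY 3.1. *Assume $(D_1)$, let $p$ be bounded, let $K$ have compact support, and let $h\to0$. Then the following are equivalent: (a) $nh^d\to\infty$; (b) the eigenvalues of $T_n$ are consistent; (c) $\rho_n\to\rho$ in probability.*

## 4. Asymptotic normality

Let $\lambda\ne0$ be an algebraically simple eigenvalue of $T$. Choose $\varphi$ and $\psi$ with
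$$T\varphi=\lambda\varphi,\qquad\int\psi(x)w(x,y)p(x)dx=\lambda\psi(y),\qquad\int\varphi\psi p=1.$$
Both functions are bounded, because $w$ is. Let $\lambda_n$ be an eigenvalue of $G\Pi$ nearest to $\lambda$.

THEOREM 4.1. *Asymptotic normality. Assume $(D_1)$ and (S2). Suppose that $\max G_{ij}\to0$ and $n^{1/2}\|G\varphi-\varphi\|_2\to0$ in probability. Then*
$$n^{1/2}(\lambda_n-\lambda)=n^{-1/2}\sum_{j<n}\psi(X_j)\{\varphi(X_{j+1})-\lambda\varphi(X_j)\}+o_P(1). \tag{4.1}$$
*Hence the left side has a centered normal limit in the complex plane. For real $\lambda,\varphi,\psi$ its variance is $E[\psi(X_1)^2\{\varphi(X_2)-\lambda\varphi(X_1)\}^2]$.*

The ratio $\sum\psi(X_j)\varphi(X_{j+1})/\sum\psi(X_j)\varphi(X_j)$, which uses the unknown eigenfunctions, has the same expansion.

PROOF. Note that (S1) holds. Put $S=\Pi-\lambda\varphi\otimes\psi$, where $(\varphi\otimes\psi)u=\varphi\langle\psi,u\rangle$. Let $D$ be a closed disc about $\lambda$ which contains neither zero nor another eigenvalue of $T$.

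*Step 1. A resolvent bound.* We construct an event $\Omega_0$, determined by $\xi$, with $P(\Omega_0)\to1$, on which $\max G_{ij}\le\tau_n$ for some constants $\tau_n\to0$. We also construct $\Omega\subset\Omega_0$, determined by $(\xi,\pi)$, with $P(\Omega_0\setminus\Omega)=O(n^{-10})$, on which

$$\|(z-GS)^{-1}\|_r+\|(z-SG)^{-1}\|_r\le C,\qquad z\in D,\quad r=4/3,\ 2,\ 4. \tag{4.2}$$

Take a fine partition on which $\varphi$ and $\psi$ are close in $L^2(p)$ to step functions. Include in $\Omega_0$ the requirements that they are also close in $\|\cdot\|_2$ and that $\|(G-I)J\|_2$ is small. The bounds below hold on $\Omega_0$, apart from the exceptional events of (2.3) and of Lemmas 2 and 5 of the appendix.

The operator $T-\lambda\varphi\otimes\psi$ has no spectrum in $D$. As in section 3, the matrix $V=G(W-\lambda\varphi\otimes\psi)$ therefore has a resolvent bounded in $\|\cdot\|_2$ on $D$. The entries of $V$ are $O(1/n)$, so the resolvent is bounded in every $\|\cdot\|_r$. These bounds do not depend on the partition.

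Next let $Z=G(\Pi-W)G$, and let $Q$ be the norm defined in the appendix. Given $\alpha>0$, Lemma 2 with $L=G$ and (2.3) give, for a sufficiently small $\delta$,
$$\langle1_A,|Zf|\rangle\le2\alpha|A|^{3/4}Q(f)\qquad\text{if }|A|\le\delta.$$
For a fine enough partition, Lemma 5 gives the same bound when $|A|>\delta$. Thus $Z$ is of weak type $(4,4)$ with constant $2\alpha$, while $\|Z\|_1,\|Z\|_\infty\le2$. By the Marcinkiewicz and Riesz–Thorin theorems, $\|Z\|_r$ can be made arbitrarily small for our three values of $r$.

The identity
$$\{I+(z-V)^{-1}GS\}(z-GS)=z-(z-V)^{-1}ZS,$$
familiar from collectively compact approximation [1], now bounds $(z-GS)^{-1}$. Since $(z-SG)^{-1}=z^{-1}\{I+S(z-GS)^{-1}G\}$, we obtain (4.2).

*Step 2. Linearization.* On $\Omega$ put
$$R(z)=G(z-SG)^{-1}=(z-GS)^{-1}G,\qquad\chi(z)=\lambda R(z)^\top\psi,\qquad\Phi(z)=\langle\chi(z),\varphi\rangle.$$
By (2.4) and the bound on $Z$, the vector $G\Pi^\top\psi$ is close to $GW^\top\psi$, and hence to $\lambda\psi$. The partition may be arbitrarily fine, so $\|GS^\top\psi\|_2\to0$ in probability. Since $(z-GS^\top)\chi(z)=\lambda G\psi$, it follows that $\|\chi(z)-\lambda\psi/z\|_2\to0$ and $\Phi(z)\to\lambda/z$ in probability, uniformly on $D$.

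We have $\det(z-\Pi G)=\det(z-SG)\{1-\Phi(z)\}$, and $\lambda_n\to\lambda$ by Theorem 3.1. Thus $\Phi(\lambda_n)=1$ with probability tending to one. Cauchy's estimate for $\Phi'$ then gives
$$\lambda_n-\lambda=(1+o_P(1))\lambda\{\Phi(\lambda)-1\}.$$

From now on write $R=R(\lambda)$ and $\chi=\chi(\lambda)$. Pairing the equation for $\chi$ with $\varphi$, we find
$$\lambda\langle\psi,G\varphi\rangle\{\Phi(\lambda)-1\}=\langle\chi,\Pi G\varphi-\lambda\varphi\rangle=\langle\chi,\Pi\varphi-\lambda\varphi\rangle+o_P(n^{-1/2}).$$
Here $\langle\psi,G\varphi\rangle\to1$. Put $\Delta=(\chi-\psi)1_\Omega$, so that $\|\Delta\|_4\le C$ and $E\|\Delta\|_3^3\to0$. To prove (4.1), it remains to show that

$$\sum_{j<n}\Delta_j\{\varphi(X_{j+1})-\lambda\varphi(X_j)\}=o_P(n^{1/2}). \tag{4.3}$$

The difficulty is that $\Delta_j$ depends on the whole sample. We use an exchangeable pair, as in Stein's method.

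*Step 3. Exchanging two segments.* Let $\beta=1/(2\gamma)$ and write $w=\beta+(1-\beta)\tilde w$. By the usual splitting construction, each transition is, independently with probability $\beta$, a fresh draw from $p$. These draws cut the sample into $N$ blocks. Given their lengths, the blocks are independent stationary processes, and given the collection of blocks, their order is uniform. We may set $\Delta=0$ on the exponentially unlikely event $N<\beta n/2$.

Put $g(x,y)=\beta^{-1}w(x,y)\{\varphi(y)-\lambda\varphi(x)\}$. This function is bounded, and $\int g(x,y)p(y)dy=0$. Write $g_{ab}=g(\xi_a,\xi_b)$ and
$$Y=\sum_a\Delta_ag_{a,\pi(a)},$$
where $a$ runs over the last elements of the blocks. Given the data, the $j$th transition is a fresh draw with probability $\beta/w(X_j,X_{j+1})$. Thus the sum in (4.3) is the conditional expectation of $Y$, up to a term $O(n^{1/4})$ from the closing of the circle. It suffices to prove that $E|Y|^2=o(n)$.

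Choose uniformly a triple $a_0,a_1,a_2$ of distinct block ends which occur in this cyclic order. Put $b_s=\pi(a_s)$, and change $\pi$ into the cycle $\pi'$ with
$$\pi'(a_0)=b_1,\qquad\pi'(a_1)=b_2,\qquad\pi'(a_2)=b_0.$$
The map $(\pi,a_0,a_1,a_2)\mapsto(\pi',a_0,a_2,a_1)$ is an involution, and so preserves the uniform conditional law. Primes will denote quantities computed from $\pi'$. We obtain
$$E|Y|^2=E[N\bar Y\Delta_{a_0}g_{a_0b_0}]=E[N\bar Y'\Delta'_{a_0}g_{a_0b_1}].$$
Let $g^*$ be the average of $g_{a_0b_1}$ over the choice of $a_1,a_2$. Then

$$E|Y|^2\le Cn\,E\{|Y\Delta_{a_0}g^*|+|Y'-Y||\Delta'_{a_0}|+|Y||\Delta'_{a_0}-\Delta_{a_0}|\}. \tag{4.4}$$

Given the lengths and the block ending at $a_0$, the variable $g^*$ is a sum of independent centered terms of size $O(1/n)$. Hence $E|g^*|^6=O(n^{-3})$. Also $E|\Delta'_{a_0}|^3=E|\Delta_{a_0}|^3\to0$. We shall prove that

$$E|Y'-Y|^2=O(1),\qquad E|\Delta'_{a_0}-\Delta_{a_0}|^2=o(1/n). \tag{4.5}$$

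Hölder's inequality then turns (4.4) into $E|Y|^2\le o(n^{1/2})(E|Y|^2)^{1/2}+o(n)$, as required.

*Step 4. Proof of (4.5).* Everything vanishes off $\Omega_0$, and $|Y|\le Cn$. So we may restrict attention to the event that both cycles lie in $\Omega$.

By (4.2), every row and column of $R$ has sum of squared moduli at most $C\tau_n$. In particular, its entries are uniformly $o(1)$. The resolvent identity gives

$$R'-R=R'(\Pi'-\Pi)R,\qquad(\chi'-\chi)^\top=\chi'^\top(\Pi'-\Pi)R. \tag{4.6}$$

Put $m=\sum_s|\chi_{a_s}|$ and $m'=\sum_s|\chi'_{a_s}|$. Then $|\chi'_i-\chi_i|\le m'\sum_s|R_{b_si}|$ for all $i$. Hence $m'\le2m$ for large $n$.

Let $u$ be the vector equal to $g_{a,\pi(a)}$ at block ends and zero elsewhere. By (4.6),
$$|Y'-Y|\le2m\sum_s|(Ru)_{b_s}|+C(m+1).$$
Given the blocks and $\pi$, each $a_s$ and $b_s$ has point probabilities $O(1/n)$. Since $\|\chi\|_4$ and $\|Ru\|_4$ are bounded, the first part of (4.5) follows.

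By (4.6) again, $|R_{b_0a_0}|\le|R'_{b_0a_0}|+o(1)\sum_s|R_{b_sa_0}|$. Consequently
$$|\Delta'_{a_0}-\Delta_{a_0}|\le C\{m'|R'_{b_0a_0}|+m|R_{b_1a_0}|+m|R_{b_2a_0}|\}.$$
The involution interchanges the first two terms. The triple has point probabilities $O(n^{-3})$, so the conditional mean square of each of the last two terms is at most
$$Cn^{-3}\sum_{i,j,k}(|\chi_i|^2+|\chi_j|^2+|\chi_k|^2)|R_{\pi(j),i}|^2\le C'\tau_n/n.$$
This proves (4.5), and hence (4.1). The summands in (4.1) are bounded stationary ergodic martingale differences, so they obey the central limit theorem. ∎

COROLLARY 4.1. *Assume $(D_1)$ with $d=1$. Let $p$ vanish outside a compact interval and be bounded away from zero on it, and let $\varphi$ be Lipschitz there. Let $K$ vanish outside $[-1,1]$ and be bounded away from zero on compact subsets of $(-1,1)$. If $nh/\log n\to\infty$ and $nh^2\to0$, then (4.1) holds for the eigenvalue of $T_n$ nearest to $\lambda$, although $\int|q_n-q|\to2$.*

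PROOF. We have $G_{ij}=0$ unless $|X_i-X_j|\le2h$. Hence $\|G\varphi-\varphi\|_2=O(h)=o(n^{-1/2})$.

Fix $\eta\in(0,1)$. Since $t(y|x)\ge p(y)/\gamma$, the number of visits to an interval dominates a binomial variable. By Chernoff's bound on a grid, with probability tending to one every subinterval of length $\eta h/2$ contains at least $c_\eta nh$ observations. Then $p_n\ge c'_\eta>0$ within distance $(1-\eta)h$ of the support of $p$, and
$$\max G_{ij}\le\{2\eta+(c'_\eta nh)^{-1}\}\sup K.$$
Thus Theorem 4.1 applies. Finally, $q_n$ vanishes outside a set of area at most $4nh^2\to0$. ∎

We do not know whether the logarithm in this corollary can be removed.

## Appendix

We use the weak $L^4$ norm
$$Q(f)=\max_{A\ne\emptyset}|A|^{-3/4}\langle1_A,|f|\rangle.$$
It satisfies $\frac12\|f\|_3\le Q(f)\le\|f\|_4$. Integration over the level sets of $u$ and Jensen's inequality give

$$\langle u,|f|\rangle\le a^{1/4}\|u\|_1^{3/4}Q(f)\qquad\text{if }0\le u\le a. \tag{1}$$

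In particular, doubly substochastic matrices do not increase $Q$.

LEMMA 1. *There is a $C_0$, depending only on $\gamma$, such that for any $r$ distinct pairs of indices $(a_s,b_s)$,*
$$P\{\pi(a_s)=b_s,\ s=1,\dots,r\mid\xi\}\le(C_0/n)^r.$$

PROOF. Up to a factor between $\gamma^{-1}$ and $\gamma$, the conditional probability of a cycle is proportional to its weight $\prod_iw(\xi_i,\xi_{\pi(i)})$.

Let $r<n$, and take a cycle containing the given pairs. Delete $b_1,\dots,b_r$ and reinsert them anywhere. This produces $(n-1)\cdots(n-r)\ge(n/2e)^r$ cycles, each with at least $\gamma^{-6r}$ times the original weight. The original cycle is determined by the given pairs and the cyclic order of the undeleted points. Different original cycles therefore produce disjoint families, and the probability is at most $\gamma^2(2e\gamma^6/n)^r$.

For $r=n$, omit one pair and enlarge the constant. ∎

The next lemma uses a count of transitions between small sets, in the manner of Kahn and Szemerédi [7].

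LEMMA 2. *For each $\alpha>0$ there are $\tau,\delta>0$ with the following property. Let $L$ be a symmetric matrix determined by $\xi$, with entries in $[0,\tau]$ and row sums at most one. Then, with conditional probability $1-O(n^{-10})$,*
$$\langle1_A,L\Pi Lf\rangle\le\alpha|A|^{3/4}Q(f)\qquad\text{for all }f\ge0\text{ and }|A|\le\delta.$$

PROOF. Fix $c\in(0,1)$. We first show that, for small $\tau$ and $\delta_0$, and with the stated probability,

$$1_A^\top L\Pi L1_B\le5cs\qquad\text{for all integers }s\le\delta_0n\text{ and all }\#A,\#B\le s. \tag{2}$$

This is immediate if $s\le c/\tau$, for then $L1_A\le c$.

For larger $s$, put $\zeta=c/12$ and $m=L1_A$. Form $A'$ by retaining each element of $A$ independently with probability $\zeta$, and let
$$U=\{i:(L1_{A'})_i\ge\zeta c/2\}.$$
At most $s/c$ indices have $m_i\ge c$. For each of them, Chebyshev's inequality gives $P(i\notin U)\le4\tau/(\zeta m_i)$. If $\tau\le\zeta c^2/12$, Markov's inequality therefore provides a choice of $A'$ with
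$$\#A'\le3\zeta s,\qquad\sum_{i\notin U,\ m_i\ge c}m_i\le cs.$$
The first inequality implies $\#U\le6s/c$. Construct $B'$ and $V$ from $B$ in the same way. The left side of (2) is then at most $4cs+\#\{i\in U:\pi(i)\in V\}$.

The sets $U,V$ are determined by $A',B'$, for which there are at most $(4en/cs)^{cs/2}$ possibilities. For each of these, Lemma 1 shows that the last count reaches $r=\lceil cs\rceil$ with probability at most
$$\binom{\#U\,\#V}{r}(C_0/n)^r\le(C_1s/n)^{cs},$$
provided $\delta_0$ is small. Thus (2) fails with probability at most
$$\sum_{c/\tau<s\le\delta_0n}(C_2s/n)^{cs/2},$$
where $C_1,C_2$ depend only on $c$ and $\gamma$. This is $O(n^{-10})$ when $C_2\delta_0\le1/2$ and $c^2/\tau\ge20$.

Now choose $a$ with $1/a$ an integer and $2a^{1/4}\le\alpha$. Take $5c=a^2$ and $\delta=a\delta_0$. For $|A|\le\delta$, put $u=L\Pi^\top L1_A$ and $B=\{u>a\}$. Then $|B|\le|A|/a$, and (2) gives $\|u1_B\|_1\le a|A|$. Applying (1) to $u1_B$ and to $u1_{B^c}$, we get $\langle u,f\rangle\le(a^{3/4}+a^{1/4})|A|^{3/4}Q(f)$. ∎

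Lemma 2 says nothing about large entries of $G$, which arise from poorly filled windows. The next lemma will show that long walks seldom use many of them.

LEMMA 3. *Let $F\ge0$ be a matrix determined by $\xi$, with $\langle1,F1\rangle\le2$, and let $\Lambda\ge16C_0$. With conditional probability at least $1-16C_0/\Lambda$,*
$$\langle1,(F\Pi)^\ell1\rangle\le3\Lambda^\ell\qquad\text{for all }\ell.$$

PROOF. Give each walk the product of the entries of $F\Pi/\Lambda$ along it as its weight. A simple cycle or self-avoiding path of length $k$ uses $k$ distinct transitions of $\pi$. By Lemma 1, the expected total weight of the simple cycles is at most
$$\sum_{k\ge1}(2C_0/\Lambda)^k\le4C_0/\Lambda.$$
That of the self-avoiding paths of positive length is at most $n$ times this bound. With the stated probability, the two totals are at most $1/2$ and $n/2$.

Erase the loops of a walk in chronological order. The remaining path and the sequence of erased cycles determine the walk (compare [14]). Indeed, the last cycle was attached at the first vertex of the path which lies on it. One can therefore undo the last erasure and continue inductively.

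The total weight of all walks is thus at most $(n+n/2)\sum_{r\ge0}2^{-r}=3n$. ∎

LEMMA 4. *Assume (S1), and let $0<\theta<1$. There is a $C$, depending only on $\theta$ and $\gamma$, such that with probability tending to one every $f\ge0$ with $\theta f\le G\Pi f+2\gamma\|f\|_1$ satisfies $Q(f)\le C\|f\|_1$.*

PROOF. Put $\alpha=(\theta/2)^4/4$, and take $\tau,\delta$ from Lemma 2. Write $G=L+H$, where $H$ consists of the entries exceeding $\tau$.

For $u\ge0$, the set where $L\Pi Lu>\|u\|_1/\delta$ has measure at most $\delta$. Let $u'$ be the restriction of $L\Pi Lu$ to this set. Lemma 2 gives the following inequality of Doeblin–Fortet type:

$$L\Pi Lu\le u'+\|u\|_1/\delta,\qquad Q(u')\le\alpha Q(u),\qquad\|u'\|_1\le\|u\|_1. \tag{3}$$

Expand $(L\Pi+H\Pi)^{4m}$ into $2^{4m}$ products. A product with at most $m$ factors $H\Pi$ contains $m$ disjoint groups $L\Pi L\Pi$. By (3), it maps $f$ to a vector bounded by $f'+m\|f\|_1/\delta$, where $Q(f')\le\alpha^mQ(f)$.

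Let $Z_m$ be the sum of the other products. It is doubly substochastic, and for $0<\beta<1$,
$$Z_m\le\beta^m\{(L+H/\beta)\Pi\}^{4m}.$$
By (S1), $\langle1,H1\rangle\le(n\tau)^{-1}\sum G_{ij}^2\to0$ in probability. Apply Lemma 3 to $F=L+H/\beta$, choosing first $\Lambda$ large and then $\beta$ small. It follows that, with probability tending to one,
$$\langle1,Z_m1\rangle\le\alpha^{10m}\qquad\text{for all }m\ge1.$$

Let $A$ attain the maximum in $Q(f)$, and choose $m\ge0$ so that $\alpha^{4(m+1)}<|A|\le\alpha^{4m}$. If $m=0$, then $Q(f)\le\alpha^{-3}\|f\|_1$. Otherwise, iteration of the hypothesis gives
$$f\le\theta^{-4m}\{(G\Pi)^{4m}f+8\gamma m\|f\|_1\}.$$
Pair this with $|A|^{-3/4}1_A$, and apply (1) to $Z_m^\top1_A$. We obtain
$$Q(f)\le(2/\theta)^{4m}\Big[\{\alpha^m+(\alpha^{10m}/|A|)^{3/4}\}Q(f)+m(\delta^{-1}+8\gamma)|A|^{1/4}\|f\|_1\Big].$$
Now $\alpha^{8m}\le|A|\le\alpha^{4m}$ and $(2/\theta)^{4m}\alpha^m=4^{-m}$. The right side is therefore at most $\frac12Q(f)+(\delta^{-1}+8\gamma)\|f\|_1$. ∎

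LEMMA 5. *For each $\varepsilon>0$ there is a $\kappa>0$ such that the following holds for every sufficiently fine partition, outside an event of exponentially small probability. If $n^{-1}\sum G_{ij}^2\le\kappa$, then*
$$\|G(\Pi-W)Gf\|_2\le\varepsilon\|f\|_3\qquad\text{for all }f.$$

PROOF. The matrix has norm at most 2 on $L^{5/2}$. By the Riesz–Thorin theorem, it suffices to make its norm from $L^\infty$ to $L^1$ small. So we show, for a given $\eta>0$, that
$$|\langle Gu,(\Pi-W)Gv\rangle|\le6\eta\qquad\text{for all }u,v\in\{-1,1\}^n.$$

Retain each coordinate of $u$ independently with probability $\zeta$, replace the others by zero, and divide by $\zeta$. The resulting vector $u'$ satisfies $E\|Gu'-Gu\|_2^2\le\kappa/\zeta$. If $\kappa\le\zeta\eta^2/3$, some $u'$ has at most $3\zeta n$ nonzero coordinates and $\|Gu'-Gu\|_2\le\eta$. Truncate $Gu'$ to $[-1,1]$. In this way all vectors $Gu$ are approximated within $\eta$ by a family, determined by $\xi$, of at most $(2e/3\zeta)^{3\zeta n}$ vectors. It is enough to prove that $|\langle a,(\Pi-W)b\rangle|\le2\eta$ for all $a,b$ in this family.

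First let the process have $\bar w$ in place of $w$. Condition on $\xi$ and on the sequence of cells visited. Then $W$ is fixed, and the observations are assigned to times uniformly and independently within the cells. The mean of $\langle a,\Pi b\rangle$ is $\langle a,Wb\rangle+O(1/n)$, and an interchange of two observations changes it by at most $8/n$. By Azuma's inequality, the failure probability for one pair $a,b$ is at most $2e^{-n\eta^2/128}$ for large $n$. For small $\zeta$, the total failure probability is thus at most $e^{-n\eta^2/256}$. The exponent does not depend on the partition.

Finally, the likelihood ratio of the true process to this one has second moment
$$\int\prod_{j<n}\frac{w^2}{\bar w}(x_j,x_{j+1})\prod_{j\le n}p(x_j)\,dx\le\{1+\gamma^2\|w-\bar w\|_{L^2(p\otimes p)}\}^n,$$
because the expression in braces bounds the norm of the operator with kernel $w^2/\bar w$. For a sufficiently fine partition, the Schwarz inequality shows that the failure probability is exponentially small under the true law as well. ∎
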